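\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Condition}[Theorem]{Condition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[1]{\langle \eps,#1\rangle_n}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}
\title[Does size matter?]{Does size matter? The sample complexity of residual networks as a two-body problem}
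\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when weight decay alone bounds the sample complexity of residual networks (ResNets), uniformly in depth, width and input dimension. For ReLU blocks $q\mapsto q+W_s\sigma(q)$ with $L\sum_{s=1}^L\|W_s\|_F^2\le R^2$, the Rademacher complexity on $n$ points of the unit ball is at most $C(1+R)e^{R}/\sqrt n$, and the order $e^R/\sqrt n$ is attained. A size-independent bound with the same exponential factor holds for every $1$-Lipschitz activation vanishing at zero, and for blocks whose inner matrix is trained around a fixed initialization. It can fail at depth three if the outer matrices are initialized away from zero. For ResNets whose residuals lie in the Hilbert space of a radial kernel $k$, we show that the answer is governed by the motion of two points. The norm needed to fit arbitrary labels on $n$ points is of order $\int_{n^{-1/2}}^1(k(0)-k(b))^{-1/2}\,db$, and we identify its leading constant for every kernel with a Lipschitz feature map. Hence size-independent generalization holds if and only if this integral diverges as $n\to\infty$. For the Laplace kernel it converges, and weight decay stops controlling capacity at depth $(1+o(1))\log_2\log n$, even in dimension one.
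\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
This paper asks whether the penalty used to train a residual network (ResNet) \cite{He} bounds its sample complexity whatever its depth, width and input dimension. Bounds of this kind, called size-independent, are known for feedforward networks \cite{GRS}. They involve the Frobenius norms of entire layers, and a skip connection in dimension $d$ has Frobenius norm $\sqrt d$. One would like to measure each layer from the identity instead. However, the Frobenius distance to a nonzero reference matrix may fail to give any size-independent bound, and the positive results in that setting stop at one hidden layer \cite{MS,DG}. To our knowledge, the depth-independent bounds available for ResNets and neural ODEs (see Sec.~\ref{secrel}) either depend on the width or use norms that can exceed the Frobenius norm by a power of the width.

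We settle the question for two standard families of residual blocks.
\begin{enumerate}
\item For ReLU ResNets with weight decay norm $R$, the size-independent sample complexity is $e^{2R}$, up to a factor polynomial in $R$. No regularity of the weights across layers is required.
\item The upper bound extends to Lipschitz activations and to trainable inner matrices. It can fail when the outer matrices start away from zero.
\item For kernel ResNets, the norm needed to fit arbitrary labels on $n$ points is comparable to the cost of moving two points from distance $n^{-1/2}$ to distance $1$.
\item Consequently, kernel ResNets admit a size-independent bound if and only if separating two coincident points has infinite cost.
\item For Mat\'ern kernels of smoothness $\nu<1$ this cost is finite, and generalization breaks down at depth $(1+o(1))\log\log n/\log(1/\nu)$.
\end{enumerate}

The two main upper bounds avoid an induction over layers, which would lose a constant at each one. We place the suitably discounted features of all layers of all networks in a single convex set, and we show that its complexity $\kappa$ satisfies an inequality of the form $\kappa\le\theta\kappa+\text{(small term)}$ with $\theta<1$. The width is removed by writing a Euclidean norm over neurons as an average of scalar quantities.

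\subsection{Structure of the paper}
Sec.~\ref{secmain} states the problem and the main results. Sec.~\ref{secrelu} treats elementwise activations and Sec.~\ref{secker} treats kernels. Sec.~\ref{secfur} contains the counterexample for nonzero outer initializations, the critical depth of rough kernels, and a bound for deep kernel machines. Sec.~\ref{secrel} discusses earlier work and Sec.~\ref{secend} lists what remains open. The standard tools that we use are stated in the appendix.

\section{The size-independent capacity of ResNets}\label{secmain}

\subsection{The problem}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs. For $g\in\R^n$ and a bounded set $G\subset\R^n$ write
\[
\pair{g}:=\frac1n\sum_{i=1}^n\eps_ig_i,\qquad \|g\|_n^2:=\frac1n\sum_{i=1}^n|g_i|^2,\qquad \Rad(G):=\E\sup_{g\in G}\pair{g}.
\]
Functions act on a configuration $x=(x_1,\dots,x_n)\in(\R^d)^n$ point by point. For instance, $w\cdot x$ is the vector $(w\cdot x_i)_i\in\R^n$. We write $|\cdot|$ for the Euclidean norm, and $C$ for constants that are universal unless stated otherwise.

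The Rademacher complexity of a class $\F$ of real functions is $\Rad_x(\F):=\Rad(\{F(x):F\in\F\})$. For a $1$-Lipschitz loss, twice its expectation bounds the expected largest excess of the population risk over the empirical risk \cite[Ch.~26]{SSBD}. We say that $\F$ \emph{shatters $x$ with margin $\gamma$} if for every $y\in\{\pm1\}^n$ some $F\in\F$ satisfies $y_iF(x_i)\ge\gamma$ for all $i$. This implies $\Rad_x(\F)\ge\gamma$.

A ResNet of depth $L\ge0$ is a readout composed with a map
\begin{equation}\label{eqphi}
\phi=(I+v_L)\circ\cdots\circ(I+v_1),\qquad v_s:\R^d\to\R^d.
\end{equation}
Each residual has a size $\|v_s\|$, specified below. We call $(L\sum_s\|v_s\|^2)^{1/2}$ the \emph{weight decay norm} of the network\footnote{The factor $L$ is the scaling that has a nontrivial infinite depth limit \cite{Owhadi}. If the blocks are written $I+v_s/L$, this norm is the root mean square of the $\|v_s\|$.} and $\sum_s\|v_s\|$ its \emph{length}. The length is at most the weight decay norm, and our upper bounds use only the length.

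\begin{Problem}\label{pb}
Decide whether the Rademacher complexity of ResNets with weight decay norm at most $R$ tends to zero as $n\to\infty$, uniformly in depth, width and dimension. If it does, find how fast $R$ may grow with $n$.
\end{Problem}

\subsection{ResNets with elementwise activations}
Consider residuals
\begin{equation}\label{eqblock}
v_s(q)=W_s\,\sigma(V_sq),\qquad W_s\in\R^{d\times m},\quad V_s\in\R^{m\times d},\qquad \|v_s\|:=\|W_s\|_F,
\end{equation}
where $\sigma$ acts on each coordinate.\footnote{Biases are included by appending a constant coordinate to the input.}

\begin{Condition}\label{condrelu}
Let $\Lambda,B>0$ and $D\ge0$. Assume that
\begin{enumerate}
\item $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$;
\item $\A$ is a fixed set of $P$ matrices of operator norm at most $\Lambda$, and every $V_s$ belongs to
\[
\V:=\{V:\ \|V\|_{\op}\le\Lambda\text{ and }\|V-A\|_F\le D\text{ for some }A\in\A\};
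\]
\item $\frac1n\sum_i|x_i|^2\le B^2$.
\end{enumerate}
\end{Condition}

The blocks $q+W_s\sigma(q)$ studied in \cite{Marion} correspond to $\A=\{I\}$, $\Lambda=1$ and $D=0$. In general $\A$ contains the initial values of the inner matrices, and the outer matrices start at zero, as in \cite{ZDM}. A shared initialization has $P=1$, and separate initializations of $L$ layers have $P=L$.

Let $\F_\sigma(R)$ be the class of functions $w\cdot\phi(\cdot)$, where $|w|\le1$ and $\phi$ has blocks \eqref{eqblock}, arbitrary depth, and weight decay norm at most $R$. Write $\sigma_t(u):=\sigma(tu)/t$. Let $\cN(\delta)$ be the smallest size of a $\delta$-net of $\{\sigma_t:t>0\}$, with centers in that set, for the distance $\sup_u|\sigma_t(u)-\sigma_{t'}(u)|/(1+u^2)$. Set
\begin{equation}\label{eqrate}
\Delta_n:=\inf_{\delta>0}\Big(\delta+\sqrt{\log(2P\cN(\delta))/n}\Big).
\end{equation}
For ReLU and leaky ReLU, $\cN\equiv1$ and $\Delta_n=\sqrt{\log(2P)/n}$. For fixed $P$, Lem.~\ref{lemdil} gives $\Delta_n=O(\sqrt{\log n/n})$ for $\tanh$ and similar activations, and $\Delta_n=O(n^{-1/3})$ for every $\sigma$.

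\begin{Theorem}\label{thmrelu}
Under Cond.~\ref{condrelu}, for all $d$, $m$ and $R$,
\begin{equation}\label{eqrelu}
\Rad_x(\F_\sigma(R))\le C\,B\Big(1+\frac D\Lambda\Big)(1+\Lambda R)\,e^{\Lambda R}\,\Delta_n .
\end{equation}
\end{Theorem}

The proof is in Sec.~\ref{secrelu}. Taking pointwise limits does not change Rademacher complexity, so \eqref{eqrelu} also holds for the neural ODEs obtained as limits of these networks. The exponential factor is optimal.

\begin{Proposition}\label{proprelu}
Let $\sigma$ be the ReLU, $V_s=I$, $R\ge1$, and let $x_i=e_i$, where $e_0,\dots,e_n$ is the standard basis of $\R^{n+1}$. Then $\Rad_x(\F_\sigma(R))\ge e^{R-1}/(2\sqrt n)$.
\end{Proposition}
\begin{proof}
Fix $S\subset\{1,\dots,n\}$ and let $L_1=\lceil L/R\rceil$. Take $W_s=\frac RL e_0z_s^T$, with $z_s=n^{-1/2}\sum_{i\in S}e_i$ for $s\le L_1$ and $z_s=e_0$ for $s>L_1$. The weight decay norm is at most $R$. The output $e_0\cdot\phi(x_i)$ vanishes for $i\notin S$. For $i\in S$ it equals $n^{-1/2}\frac{RL_1}{L}(1+\frac RL)^{L-L_1}$, which tends to $e^{R-1}/\sqrt n$ as $L\to\infty$. Now take $S=\{i:\eps_i=1\}$.
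\end{proof}

These networks separate any two classes by a gap of at least $1$ when $n<e^{2R-2}$, so the lower bound survives clipping the outputs to $[0,1]$. By Thm.~\ref{thmrelu}, $C(1+R)^2e^{2R}/\gamma^2$ samples make the complexity of this architecture at most $\gamma$ on the unit ball.

\subsection{Kernel ResNets}
We now take the residuals in a reproducing kernel Hilbert space (RKHS), as in \cite{Younes,Owhadi,BPV}.

\begin{Condition}\label{condker}
Assume that $k:[0,\infty)\to\R$ is continuous, $k(0)=1$, $k(b)\to0$ as $b\to\infty$, and $k(|x-x'|)$ is positive definite on $\R^d$ for every $d$.
\end{Condition}

By Schoenberg's theorem \cite{Schoenberg}, Cond.~\ref{condker} holds if and only if
\begin{equation}\label{eqsch}
k(b)=\E\,e^{-T^2b^2/2}\quad\text{for some random variable }T>0.
\end{equation}
Write $\|\cdot\|$ for the RKHS norm and $\Phi(x):=k(|\cdot-x|)$ for the feature map. For a vector field $v=(v^1,\dots,v^d)$ set $\|v\|^2:=\sum_j\|v^j\|^2$. Let $\F_k(R)$ be the class of functions $f\circ\phi$, where $\|f\|\le1$ and $\phi$ has arbitrary depth and weight decay norm at most $R$.

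\subsection{The two-body problem}
Two points at distance $b$ have features at distance
\begin{equation}\label{eqrho}
\rho(b):=\sqrt{2-2k(b)} .
\end{equation}
By \eqref{eqsch}, the function $s\mapsto\rho(\sqrt s)^2$ is concave and increases strictly from $0$ to $2$. Hence $\rho(b)/b$ is nonincreasing. Its limit at $0$ is
\[
\Lambda:=(\E T^2)^{1/2}\in(0,\infty],
\]
the Lipschitz constant of $\Phi$.

The reproducing property gives $|v(x)-v(x')|\le\|v\|\,\rho(|x-x'|)$, with equality for a suitable field parallel to $x-x'$. The fastest separation of two points per unit length is therefore described by
\begin{equation}\label{eqode}
\dot b=\rho(b),\qquad\text{that is,}\qquad \int_{b(0)}^{b(t)}\frac{db}{\rho(b)}=t .
\end{equation}
The next theorem bounds the complexity of the whole class by a single solution of \eqref{eqode}. It makes no assumption on the data.

\begin{Theorem}\label{thmker}
There is a universal constant $C_0$ with the following property. Assume Cond.~\ref{condker}, let $\eta\in(0,1]$, and let $b(\cdot)$ solve \eqref{eqode} with $\rho(b(0))\ge C_0/(\eta\sqrt n)$. Then for all $d$, all $x\in(\R^d)^n$ and all $R$,
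\begin{equation}\label{eqker}
\Rad_x(\F_k(R))\le \frac{C_0}{\sqrt\eta}\;\rho\big(b((1+\eta)R)\big).
\end{equation}
In particular, if $\Lambda<\infty$ then
\begin{equation}\label{eqkerlip}
\Rad_x(\F_k(R))\le C(1+\Lambda R)^{3/2}\,\frac{e^{\Lambda R}}{\sqrt n}.
\end{equation}
\end{Theorem}

\subsection{The cost of memorization}
Fix $\gamma\in(0,1/2]$. Let $R_n(\gamma)$ be the infimum of the $R$ such that $\Rad_x(\F_k(R))\ge\gamma$ for some $d$ and some $x\in(\R^d)^n$. Let $R_n^{\sh}(\gamma)$ be the infimum of the $R$ such that $\F_k(R)$ shatters some $n$ points with margin $\gamma$. Write
\begin{equation}
\tau_n:=\int_{n^{-1/2}}^1\frac{db}{\rho(b)},\qquad \tau_\infty:=\int_0^1\frac{db}{\rho(b)} .
\end{equation}

\begin{Theorem}\label{thmlaw}
Assume Cond.~\ref{condker}.
\begin{enumerate}
\item If $\tau_\infty=\infty$ then, as $n\to\infty$,
\[
(1-o(1))\,\tau_n\le R_n(\gamma)\le R^{\sh}_n(\gamma)\le(2+o(1))\,\tau_n .
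\]
\item If $\Lambda<\infty$ then $R_n(\gamma)$, $R_n^{\sh}(\gamma)$ and $\tau_n$ are all $(1+o(1))\frac{\log n}{2\Lambda}$.
\item If $\tau_\infty<\infty$ then $\sup_nR_n^{\sh}(\gamma)<\infty$. Moreover, for every $R>0$ there is $\gamma'>0$ such that, for every $n$, $\F_k(R)$ shatters some $n$ points with margin $\gamma'$.
\end{enumerate}
\end{Theorem}

Thm.~\ref{thmker} and \ref{thmlaw} are proved in Sec.~\ref{secker}. They answer Problem \ref{pb} for every kernel satisfying Cond.~\ref{condker}.

\begin{Corollary}\label{cordich}
The following are equivalent.
\begin{enumerate}
\item $\sup_{d,x}\Rad_x(\F_k(R))\to0$ as $n\to\infty$, for some $R>0$.
\item The same holds for every $R>0$.
\item $\tau_\infty=\infty$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Apply parts (1) and (3) of Thm.~\ref{thmlaw}, where $\gamma$ may be arbitrarily small.
\end{proof}

\begin{Example}\label{exmat}
The Gaussian kernel $e^{-b^2/2}$ has $\Lambda=1$, so $R_n(\gamma)\sim\frac12\log n$. The Mat\'ern kernel $2^{1-\nu}b^\nu K_\nu(b)/\Gamma(\nu)$ has three regimes.
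\begin{enumerate}
\item For $\nu>1$, $\Lambda^2=1/(2\nu-2)$ and $R_n(\gamma)\sim\sqrt{(\nu-1)/2}\,\log n$.
\item For $\nu=1$, $\rho(b)\sim b\sqrt{\log(1/b)}$ and $\tau_n\sim\sqrt{2\log n}$. The class generalizes although its blocks need not be Lipschitz.
\item For $\nu<1$, which includes the Laplace kernel $e^{-b}$ at $\nu=1/2$, $\rho(b)$ is of order $b^\nu$ near $0$ and $R_n(\gamma)$ stays bounded.
\end{enumerate}
\end{Example}

\section{Analysis of elementwise activations through random maxima}\label{secrelu}

Here and in Sec.~\ref{secker}, we write $q^0:=x$ and $q^s:=q^{s-1}+v_s(q^{s-1})$ for the images of the data. We write $r_s:=\sum_{t\le s}\|v_t\|$ for the length of the first $s$ layers, and we call $q^L$ the \emph{final configuration}.

\subsection{Euclidean norms as random maxima}
The contraction inequality applies to suprema of scalar functions, whereas a layer produces a Euclidean norm over neurons. The following lemma converts one into the other without losing a constant. Its first part is the max-stability identity, used for sketching norms in \cite{Andoni}.

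\begin{Lemma}\label{lemmax}
Let $E_0,\dots,E_m$ be independent standard exponential variables, and let $y,t\in\R^{m+1}$ be deterministic with $t\ne0$.
\begin{enumerate}
\item $\max_j|y_j|/\sqrt{E_j}$ has the law of $|y|/\sqrt{E_0}$.
\item If a random variable $Y$ satisfies $\max_j|y_j|/\sqrt{E_j}\le Y\max_j|t_j|/\sqrt{E_j}$ almost surely, then $|y|\le|t|\,\E Y$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We may assume $y\ne0$. Then $\min_jE_j/y_j^2$ is exponential with rate $|y|^2$, which gives (1). For (2), take logarithms and then expectations. By (1), the finite constant $-\frac12\E\log E_0$ appears on both sides and cancels. This leaves $\log|y|\le\log|t|+\E\log Y$, and $\E\log Y\le\log\E Y$ by Jensen's inequality.
\end{proof}

\subsection{One convex set for all layers}
Fix $\theta\in[1/2,1)$ and let $\lambda:=\Lambda/\theta$. For $A\in\A$, let $K_A\subset\R^n$ be the set of vectors
\begin{equation}\label{eqgen}
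e^{-\lambda r}\,z\cdot\sigma(Vq),
\end{equation}
where $|z|\le1$, $V\in\V$ satisfies $\|V-A\|_F\le D$, and $q$ is the final configuration of a network of length $r$. All depths and all $r\ge0$ are allowed. Let $K$ be the closed convex hull of $\bigcup_AK_A$.

The set $K$ is symmetric. Since $|q_i|\le e^{\Lambda r}|x_i|$, its elements satisfy $\|g\|_n\le\Lambda B$. In particular $\kappa:=\Rad(K)$ is finite.

Consider a network of length $r$ with final configuration $q$, and let $w\in\R^d$. We have $w\cdot(q-x)=\sum_s(W_s^Tw)\cdot\sigma(V_sq^{s-1})$, and $q^{s-1}$ is the final configuration of a network of length $r_{s-1}$. Therefore
\begin{equation}\label{eqincl}
w\cdot(q-x)\in N(w)K,\qquad N(w):=\sum_s|W_s^Tw|\,e^{\lambda r_{s-1}} .
\end{equation}
We will also use the Riemann sum inequality
\begin{equation}\label{eqriem}
\sum_s\|W_s\|_F\,e^{\lambda r_{s-1}}\le\int_0^re^{\lambda u}\,du=\frac{e^{\lambda r}-1}{\lambda}.
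\end{equation}

\subsection{The fixed point inequality}

\begin{Proposition}\label{propfix}
We have $\kappa\le\theta\kappa+C(\Lambda+D)B\,\Delta_n$.
\end{Proposition}
\begin{proof}
Replacing $(x,\sigma)$ by $(x/\beta,\sigma_\beta)$ divides all configurations and the set $K$ by $\beta$, and does not change $\cN$. We may thus assume $(\Lambda+D)B=1$.

Fix $A\in\A$, with rows $A_1,\dots,A_m$, and put $p_j:=A_j\cdot x\in\R^n$. Note that $\sum_j\|p_j\|_n^2\le\Lambda^2B^2$. Let $E_0,\dots,E_m$ be as in Lem.~\ref{lemmax} and independent of $\eps$. Define
\begin{align*}
\Theta&:=\big\{a\sqrt{E_0/E_j}\;p_j:\ 0\le a\le4,\ 1\le j\le m\big\}\cap\{g:\|g\|_n\le4\},\\
U&:=\Theta+\{w\cdot x:\ B|w|\le4\}+K,\\
Y&:=\sup_{t>0}\ \sup_{u\in U}\ |\pair{\sigma_t(u)}| .
\end{align*}
The set $U$ depends on the $E_j$ but not on $\eps$, and $\|u\|_n\le9$ on $U$. Write $\E_E$ and $\E_\eps$ for the expectations over the $E_j$ and over the signs. We claim that, for every $\eps$,
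\begin{equation}\label{eqclaim}
\sup_{g\in K_A}\pair{g}\le\theta\,\E_EY .
\end{equation}

To prove the claim, fix $\eps$ and fix $V,q,r$ as in \eqref{eqgen}. Let $V^j$ be the $j$th row of $V$ and let $c:=e^{-\lambda r}$. The supremum over $z$ of the pairing of \eqref{eqgen} with $\eps$ is $|y|$, where $y_0:=0$ and
\[
y_j:=c\,\pair{\sigma(V^j\cdot q)}\qquad(1\le j\le m).
\]
Introduce the weights
\[
t_0:=\frac{\theta c}2,\qquad t_j:=c\,N(V^j)+\frac{\theta c}{2}\big(\|p_j\|_n+B|V^j-A_j|\big)\qquad(1\le j\le m).
\]
By Minkowski's inequality and \eqref{eqriem},
\[
c\Big(\sum_jN(V^j)^2\Big)^{1/2}\le c\sum_s\|VW_s\|_F\,e^{\lambda r_{s-1}}\le c\Lambda\,\frac{e^{\lambda r}-1}{\lambda}=\theta(1-c).
\]
Hence
\[
|t|\le\theta(1-c)+\frac{\theta c}2(\Lambda B+BD)+\frac{\theta c}2=\theta .
\]

Let $M:=\max_{0\le j\le m}t_j/\sqrt{E_j}$, which is positive. For $j\ge1$ put $c_j:=c/(M\sqrt{E_j})$ and decompose
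\[
u_j:=c_j\,V^j\cdot q=c_jp_j+c_j(V^j-A_j)\cdot x+c_jV^j\cdot(q-x).
\]
Since $t_j\le M\sqrt{E_j}$ and $\theta\ge1/2$, we have
\[
c_j\|p_j\|_n\le4,\qquad c_jB|V^j-A_j|\le4,\qquad c_jN(V^j)\le1 .
\]
Since $t_0\le M\sqrt{E_0}$, we also have $c_j\le4\sqrt{E_0/E_j}$. Together with \eqref{eqincl}, these four inequalities show that $u_j\in U$. Now $c_j\sigma(V^j\cdot q)=\sigma_{1/c_j}(u_j)$, so $|y_j|/\sqrt{E_j}\le MY$ for every $j$. Lem.~\ref{lemmax}.(2) gives $|y|\le\theta\,\E_EY$, which proves \eqref{eqclaim}.

We next average over the signs, with the $E_j$ fixed. Replacing $\sigma_t$ by its nearest neighbor $\sigma'$ in a $\delta$-net changes $\pair{\sigma_t(u)}$ by at most $\delta(1+\|u\|_n^2)\le82\delta$. By Lem.~\ref{lemtools}.(1), each of the $2\cN(\delta)$ sets $\pm\sigma'(U)$ has complexity at most $\Rad(U)$. Each also lies in the $\|\cdot\|_n$-ball of radius $9$. Lem.~\ref{lemtools}.(3) thus gives
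\[
\E_\eps Y\le\Rad(U)+82\delta+C\sqrt{\log(2\cN(\delta))/n},\qquad \Rad(U)\le\Rad(\Theta)+\frac4{\sqrt n}+\kappa .
\]
By Lem.~\ref{lemmax}.(1) and the independence of $E_0$ from the other $E_j$,
\[
\E_E\Rad(\Theta)\le4\,\E\big[E_0^{1/2}\big]\,\E\big[E_0^{-1/2}\big]\;\E_\eps\Big(\sum_j\pair{p_j}^2\Big)^{1/2}\le\frac{2\pi}{\sqrt n}.
\]
Inserting these bounds in \eqref{eqclaim} yields
\[
\Rad(K_A)\le\theta\kappa+C\Big(\delta+\sqrt{\log(2\cN(\delta))/n}\Big).
\]
Finally, $\kappa=\Rad(\bigcup_AK_A)\le\max_A\Rad(K_A)+C\sqrt{\log(2P)/n}$ by Lem.~\ref{lemtools}.(3). Taking the infimum over $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thmrelu}]
Since $\kappa$ is finite, Prop.~\ref{propfix} gives $\kappa\le C(\Lambda+D)B\Delta_n/(1-\theta)$. By \eqref{eqincl} and \eqref{eqriem}, the output vector of a function in $\F_\sigma(R)$ lies in $\{w\cdot x:|w|\le1\}+(e^{\lambda R}/\lambda)K$. Hence
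\[
\Rad_x(\F_\sigma(R))\le \frac B{\sqrt n}+\frac{e^{\lambda R}}{\Lambda}\,\kappa .
\]
Choose $\theta=(1+\Lambda R)/(2+\Lambda R)$. Then $\lambda R\le\Lambda R+1$ and $1/(1-\theta)=2+\Lambda R$. Since $\Delta_n\ge\sqrt{(\log 2)/n}$, we obtain \eqref{eqrelu}.
\end{proof}

\begin{Remark}\label{rmkshallow}
The set $K$ contains the outputs of all networks $x\mapsto z\cdot\sigma(Vx)$ with $|z|\le1$ and $V\in\V$. Taking $\theta=1/2$ bounds their complexity by $C(\Lambda+D)B\Delta_n$. For the ReLU and one reference matrix this is $C(\Lambda+D)B/\sqrt n$, with no logarithmic factor.
\end{Remark}

\section{Analysis of kernels through the two-body problem}\label{secker}

\subsection{A dimension-free chain rule}
Let $g$ be a standard Gaussian vector in $\R^d$, independent of $T$, and let $K\subset\R^n$ be bounded, convex and symmetric. We say that a displacement $u\in(\R^d)^n$ has \emph{$K$-size at most $a$} if there is a measurable function $N:\R^d\to[0,\infty)$ such that
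\[
w\cdot u\in N(w)K\quad\text{for all }w\in\R^d,\qquad \E N(g)^2\le a^2 .
\]

Define $\tilde\rho(a):=(\E\min(1,T^2a^2))^{1/2}$. This function is nondecreasing, and $\tilde\rho(sa)\le s\tilde\rho(a)$ for $s\ge1$. It is related to $\rho$ by
\begin{equation}\label{eqcompare}
\tilde\rho(b/\sqrt\eta)\le(1+\eta)\,\rho(b)/\sqrt\eta\qquad(0<\eta\le1).
\end{equation}
Indeed, $h(s):=2(1-e^{-s/2})$ is concave and increasing, so $h(s)\ge h(\eta)\min(1,s/\eta)$. Also $h(\eta)\ge\eta-\eta^2/4\ge\eta/(1+\eta)^2$. Setting $s=T^2b^2$ and averaging gives \eqref{eqcompare}.

\begin{Lemma}\label{lemchain}
Let $x\in(\R^d)^n$ and $\eta\in(0,1]$, and let $\kappa>0$ satisfy $\Rad(K)\le\kappa$. There is a random variable $Y=Y(\eps)\ge0$ with $\E Y\le C_1/\sqrt{\eta n}$, where $C_1$ is universal, such that
\[
\sup_{\|f\|\le1}\pair{f(x+u)}\le\tilde\rho\big((1+\eta)\kappa a\big)+Y
\]
for all $\eps$, all $a\ge0$ and all $u$ of $K$-size at most $a$.
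\end{Lemma}
\begin{proof}
Put $\omega:=Tg$. By \eqref{eqsch}, $k(|z|)=\E e^{\mathrm i\omega\cdot z}$, so
\begin{equation}\label{eqboch}
\sup_{\|f\|\le1}\pair{f(x+u)}=\Big\|\frac1n\sum_i\eps_i\Phi(x_i+u_i)\Big\|=\Big(\E_\omega\big|\pair{e^{\mathrm i\omega\cdot(x+u)}}\big|^2\Big)^{1/2}.
\end{equation}
For a fixed $\omega$ and an integer $j\ge1$, let
\[
Z_{\omega,j}:=\sup\Big\{\pair{\cos(\omega\cdot x+\beta\mathbf 1+z)}:\ |\beta|\le\pi,\ z\in\frac{j}{\kappa\sqrt n}K\Big\}.
\]
Lem.~\ref{lemtools}.(1), applied to the maps $s\mapsto\cos(\omega\cdot x_i+s)$, gives $\E_\eps Z_{\omega,j}\le(\pi+j)/\sqrt n$. By Lem.~\ref{lemtools}.(2), the variable $\xi_j:=\sqrt n(Z_{\omega,j}-\E_\eps Z_{\omega,j})$ satisfies $\mathbb P(\xi_j>t)\le e^{-t^2/8}$ for $t>0$. Define
\[
Y_\omega:=\sup_{j\ge1}\Big(Z_{\omega,j}-(1+\eta)\frac{j-1}{\sqrt n}\Big)_+,\qquad Y:=(\E_\omega Y_\omega^2)^{1/2}.
\]
Then $\sqrt n\,Y_\omega\le\pi+2+\sup_j(\xi_j-\eta j)_+$, and
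\[
\E_\eps\sup_j(\xi_j-\eta j)_+^2\le\sum_{j\ge1}\int_0^\infty2t\,e^{-(t+\eta j)^2/8}\,dt\le8\sum_{j\ge1}e^{-\eta^2j^2/8}\le\frac{8\sqrt{2\pi}}{\eta}.
\]
Thus $\E Y\le(\E_\omega\E_\eps Y_\omega^2)^{1/2}\le C_1/\sqrt{\eta n}$.

Now let $u$ have $K$-size at most $a$, so that $\omega\cdot u\in TN(g)K$. Choose $j\ge1$ with $j-1\le\kappa\sqrt n\,TN(g)\le j$. Since $|\zeta|=\max_{|\beta|\le\pi}\operatorname{Re}(e^{\mathrm i\beta}\zeta)$ for every complex $\zeta$,
\[
\big|\pair{e^{\mathrm i\omega\cdot(x+u)}}\big|\le\min(1,Z_{\omega,j})\le\min\big(1,(1+\eta)\kappa TN(g)\big)+Y_\omega .
\]
By Jensen's inequality in $g$, for the concave function $s\mapsto\min(1,s)$, the first term on the right has $L^2$ norm at most $\tilde\rho((1+\eta)\kappa a)$. We conclude with Minkowski's inequality in \eqref{eqboch}.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Thm.~\ref{thmker}]
Let $\mu:=(1+\eta)^3$ and assume that $\rho(b(0))\ge2C_1/(\eta\sqrt n)$. We will show that
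\begin{equation}\label{eqgoal}
\Rad_x(\F_k(R))\le\mu\,\rho(b(\mu R))/\sqrt\eta .
\end{equation}
Applying this with $\eta/7$ in place of $\eta$ gives \eqref{eqker}, because $(1+\eta/7)^3\le1+\eta$.

Set
\[
a(r):=\frac{b(\mu r)}{\sqrt\eta},\qquad \alpha(r):=a'(r)=\frac{\mu\,\rho(b(\mu r))}{\sqrt\eta}.
\]
The function $\alpha$ is positive and increasing. Let $K$ be the closed convex hull of the vectors $f(q)/\alpha(r)$, where $\|f\|\le1$ and $q$ is the final configuration of a network of length $r\ge0$. This set is symmetric, and it is bounded because $|f|\le1$. Put $\kappa:=\max(1,\Rad(K))$.

For a network of length $r$ with final configuration $q$, we have $w\cdot(q-x)=\sum_s(w\cdot v_s)(q^{s-1})$. Hence
\[
w\cdot(q-x)\in N(w)K,\qquad N(w):=\sum_s\|w\cdot v_s\|\,\alpha(r_{s-1}).
\]
Since $\E\|g\cdot v_s\|^2=\|v_s\|^2$, Minkowski's inequality shows that $q-x$ has $K$-size at most
\[
\sum_s\|v_s\|\,\alpha(r_{s-1})\le\int_0^r\alpha(u)\,du\le a(r).
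\]
Lem.~\ref{lemchain} and \eqref{eqcompare} then give, for all networks at once,
\[
\sup_{\|f\|\le1}\pair{f(q)}\le(1+\eta)\kappa\,\tilde\rho(a(r))+Y\le\frac{\kappa}{1+\eta}\,\alpha(r)+Y .
\]
Divide by $\alpha(r)$, take the supremum over networks, and average over the signs. We obtain
\[
\Rad(K)\le\frac{\kappa}{1+\eta}+\frac{\E Y}{\alpha(0)}\le\frac\kappa{1+\eta}+\frac\eta2 .
\]
If $\Rad(K)>1$ then $\kappa=\Rad(K)$, and this inequality forces $\kappa\le(1+\eta)/2\le1$, a contradiction. So $\Rad(K)\le1$. The outputs of $\F_k(R)$ lie in $\alpha(R)K$, which proves \eqref{eqgoal}.

Suppose that $\Lambda<\infty$. Then $b(t)\le b(0)e^{\Lambda t}$, and therefore $\rho(b(t))\le\rho(b(0))e^{\Lambda t}$ because $\rho(b)/b$ is nonincreasing. Take $\eta=1/(1+\Lambda R)$. If $C_0/(\eta\sqrt n)\le1$, choose $b(0)$ with $\rho(b(0))=C_0/(\eta\sqrt n)$, and \eqref{eqker} gives \eqref{eqkerlip}. Otherwise \eqref{eqkerlip} follows from $\Rad_x(\F_k(R))\le1$.
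\end{proof}

\subsection{Two clusters that move as two bodies}
For the lower bound we move each class rigidly. A residual of least norm with prescribed values at the data is a kernel expansion centered at the current data points \cite{JM,Owhadi}. We use such expansions, with coefficients that are constant on each class.

\begin{Proposition}\label{propshatter}
Let $0<b_0\le b_1$ and $\eta\in(0,1)$. There are $n$ points of $\R^{n+1}$ that $\F_k(R)$ shatters with margin $(1-\eta^2)\rho(b_1)/2$ whenever
\begin{equation}\label{eqcost}
R>\frac1{\sqrt{1-\eta^2}}\left[\frac{b_0}{\rho(b_0)}\Big(1+\log\frac{\sqrt n}\eta\Big)+\int_{b_0}^{b_1}\frac{db}{\rho(b)}\right].
\end{equation}
\end{Proposition}
\begin{proof}
Define $\delta$ by $\rho(\delta)=\eta\rho(b_0)$, and let $x_i:=\delta e_i/\sqrt2$ for $1\le i\le n$. A constant labeling is fitted at depth zero by $\pm\psi/\|\psi\|$, where $\psi:=\frac1n\sum_i\Phi(x_i)$. Its margin is $\|\psi\|\ge\sqrt{k(\delta)}\ge\sqrt{1-\eta^2}$, which suffices.

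Now let the classes $I_+$ and $I_-$ be nonempty, with sizes $n_+$ and $n_-$. Consider configurations of the form
\[
q_i=x_i+z_\pm e_0\quad(i\in I_\pm),\qquad b:=z_+-z_-\ge0 .
\]
Distinct points are at distance $\delta$ within a class, and at distance $\bar b:=\sqrt{\delta^2+b^2}$ across classes. Let
\[
\psi:=\frac1{n_+}\sum_{i\in I_+}\Phi(q_i)-\frac1{n_-}\sum_{i\in I_-}\Phi(q_i),\qquad G(b):=\rho(\bar b)^2-\rho(\delta)^2 .
\]
Expanding the kernel sums gives
\begin{equation}\label{eqpsi}
\psi(q_i)=\pm\frac12\Big(G(b)+\frac{\rho(\delta)^2}{n_\pm}\Big)\quad(i\in I_\pm),\qquad
S(b)^2:=\|\psi\|^2=G(b)+\frac{\rho(\delta)^2}2\Big(\frac1{n_+}+\frac1{n_-}\Big).
\end{equation}
The residual $v=\frac RL\,e_0\,\psi/\|\psi\|$ has norm $R/L$. By \eqref{eqpsi}, it preserves the form of the configuration and replaces $b$ by $b+\frac RLS(b)$. We apply $L$ such layers, starting from $b=0$. The weight decay norm is then $R$.

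We now bound the speed $S$ from below. For $b\ge b_0$,
\begin{equation}\label{eqG}
G(b)\ge(1-\eta^2)\rho(\bar b)^2\ge(1-\eta^2)\rho(b)^2 .
\end{equation}
For $b\le b_0$ we have $G(b)\ge(b/b_0)^2G(b_0)$, since $G$ is concave in $b^2$ and $G(0)=0$. Also $S^2\ge\rho(\delta)^2/n$. Therefore
\[
S(b)\ge\sqrt{1-\eta^2}\,\rho(b_0)\max\Big(\frac\eta{\sqrt n},\frac b{b_0}\Big)\qquad(0\le b\le b_0).
\]
Integrating these bounds and using \eqref{eqcost} gives $\int_0^{b_1}db/S(b)<R$.

The function $S$ is continuous, increasing and bounded, and $S(0)>0$. So each layer increases $\int_0^b du/S(u)$ by $(1-o(1))R/L$, uniformly in $b$, as $L\to\infty$. For large $L$ the final separation thus satisfies $b\ge b_1$.

Take $f=\psi/\|\psi\|$ at the final configuration. By \eqref{eqpsi}, $S(b)\le\rho(\bar b)$. By \eqref{eqpsi} and \eqref{eqG}, the margin is then at least $G(b)/(2\rho(\bar b))\ge(1-\eta^2)\rho(b_1)/2$.
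\end{proof}

\subsection{The cost of memorization}

\begin{proof}[Proof of Thm.~\ref{thmlaw}]
In this proof $O(1)$ may depend on $k$, $\gamma$ and $\eta$, but not on $n$. Recall that $\rho(b)\ge\rho(1)b$ on $[0,1]$.

We begin with the lower bound in (1). Fix $\eta\in(0,1]$ and take $b(0)=C_0/(\eta\rho(1)\sqrt n)$, which is admissible in Thm.~\ref{thmker} for large $n$. Choose $b_*\in(0,1]$ with $\rho(b_*)\le\gamma\sqrt\eta/C_0$. If $\Rad_x(\F_k(R))\ge\gamma$, then \eqref{eqker} gives $b((1+\eta)R)\ge b_*$. Hence
\[
(1+\eta)R\ge\int_{b(0)}^{b_*}\frac{db}{\rho(b)}=\tau_n-O(1).
\]
Since $\tau_n\to\infty$ and $\eta$ is arbitrary, $R_n(\gamma)\ge(1-o(1))\tau_n$.

For the upper bounds, fix $b_1\ge1$ with $\rho(b_1)>1$. For all small $\eta$, the margin in Prop.~\ref{propshatter} is then at least $1/2\ge\gamma$.

In case (1), take $b_0=n^{-1/2}$. Since $b/\rho(b)$ is nondecreasing, $\frac{b_0}{\rho(b_0)}\log\sqrt n\le\tau_n$. The right side of \eqref{eqcost} is therefore at most $(2\tau_n+O(1))/\sqrt{1-\eta^2}$.

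In case (2), $b/\rho(b)\to1/\Lambda$ as $b\to0$, so $\tau_n\sim\frac{\log n}{2\Lambda}$ and the lower bound in (1) applies. For fixed $b_0$, the right side of \eqref{eqcost} is asymptotic to $(1-\eta^2)^{-1/2}\frac{b_0}{\rho(b_0)}\log\sqrt n$. Letting $b_0$ and $\eta$ tend to zero gives the matching upper bound.

In case (3), necessarily $\Lambda=\infty$, so $b_0/\rho(b_0)\to0$ as $b_0\to0$. For each fixed $n$, the right side of \eqref{eqcost} then tends to $(1-\eta^2)^{-1/2}\int_0^{b_1}db/\rho(b)$. This limit is finite and independent of $n$, which proves the first assertion. For the second, take $\eta=1/2$ and choose instead $b_1$ so small that this limit is less than $R$.
\end{proof}

\section{Further results}\label{secfur}

\subsection{Outer matrices that start away from zero}
Thm.~\ref{thmrelu} allows any reference of bounded operator norm for the inner matrices. The same freedom cannot be given to the outer matrices. As in \cite{MS}, we encode a labeling in a rank one update in exponentially large dimension. Here it is decoded by two fixed ReLU blocks.

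\begin{Proposition}\label{propcounter}
Let $\sigma$ be the ReLU. For every $n$ there are $n$ inputs of norm $\sqrt3$ and matrices $V_s,W_s^0$ $(s=1,2,3)$, with $\|V_s\|_{\op}\le3$ and $\|W_s^0\|_{\op}\le2$, such that the following holds. The networks with residuals $(W_s^0+W_s)\sigma(V_s\,\cdot)$, $\sum_s\|W_s\|_F\le1$, and a linear readout of norm $1$ shatter these inputs with margin $1$.
\end{Proposition}
\begin{proof}
Index the coordinates of $\R^{4^n}$ by $(a,b)\in\mathbb F_2^n\times\mathbb F_2^n$, and let $H$ be the orthogonal Walsh--Hadamard matrix. Call a vector \emph{flat} if all its entries are $\pm2^{-n}$. Define $z\star p:=|z+p|-|p|$, with absolute values taken entrywise. If $z$ and $p$ are flat, then $z\star p$ is $z$ multiplied entrywise by the signs of $p$. Since $|t|=\sigma(t)+\sigma(-t)$, the map $(z,p)\mapsto z\star p$ has the form $W\sigma(V(z,p))$ with $\|V\|_{\op}\le3$ and $\|W\|_{\op}=2$.

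The state is $(c,p,p',z_1,z_2,z_3)\in\R\times(\R^{4^n})^5$. The $i$th input is $(1,p_i,p_i',0,0,0)$, where
\[
p_i(a,b)=2^{-n}(-1)^{a_i},\qquad p_i'(a,b)=2^{-n}(-1)^{b_i}.
\]
For $y\in\mathbb F_2^n$ let $u_y(a,b):=2^{-n}(-1)^{(a+y)\cdot b}$. Its transform $(Hu_y)(a,b)=2^{-n}(-1)^{a\cdot(b+y)}$ is also flat.

The first block has $W_1^0=0$ and adds $u_y\sigma(c)$ to $z_1$, so $\|W_1\|_F=1$. The other two blocks are fixed, with $W_2=W_3=0$. The second adds $H(z_1\star p)$ to $z_2$, and the third adds $z_2\star p'$ to $z_3$.

On the $i$th input, $(u_y\star p_i)(a,b)=(-1)^{y_i}u_y(a,b+e_i)$. The transform turns this translation into multiplication by $(-1)^{b_i}$, so $z_2(a,b)=(-1)^{y_i+b_i}(Hu_y)(a,b)$. The third block cancels that factor, leaving $z_3=(-1)^{y_i}Hu_y$. The readout $(Hu_y)\cdot z_3$ equals $(-1)^{y_i}$.
\end{proof}

\subsection{The critical depth of rough kernels}
The points in Thm.~\ref{thmlaw}.(3) are chosen adversarially in high dimension. For Mat\'ern kernels the failure occurs on typical data in every fixed dimension, and we can locate the depth at which it begins. Write $\F_{k,L}(R)$ for the networks of depth $L$ in $\F_k(R)$.

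\begin{Theorem}\label{thmdepth}
Let $k$ be the Mat\'ern kernel with $\nu\in(0,1)$, let $\eta\in(0,1)$, and set $L_n:=\log\log n/\log(1/\nu)$.
\begin{enumerate}
\item For all $d,x,L$ and $R$, we have $\Rad_x(\F_{k,L}(R))\le C_{\nu,R}\,n^{-\nu^L/2}$. This tends to zero if $L\le(1-\eta)L_n$.
\item For all $d\ge1$ and $\beta>0$ there are $R$ and $n_0$ with the following property. Let $n\ge n_0$ and $L\ge(1+\eta)L_n$. Then $\F_{k,L}(R)$ shatters, with margin $\rho(2)/2$, any $n$ points of the unit ball of $\R^d$ whose mutual distances are at least $n^{-\beta}$.
\end{enumerate}
\end{Theorem}

An i.i.d.\ sample from a bounded density on the unit ball satisfies the separation condition with $\beta=3$, with probability tending to one.

\begin{proof}
(1) Let $K$ be the convex hull of the output vectors of the networks of depth at most $L$ and length at most $R$. Put $\kappa_L:=\max(\Rad(K),n^{-1/2})\le1$, so that $\kappa_0=n^{-1/2}$. A network of depth at most $L+1$ and length at most $R$ has a displacement of $K$-size at most $R$. Lem.~\ref{lemchain} and \eqref{eqcompare}, with $\eta=1$, give
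\[
\kappa_{L+1}\le2\rho(2R\kappa_L)+(C_1+1)n^{-1/2}\le C'\kappa_L^\nu ,
\]
where $C'\ge1$ depends on $\nu$ and $R$. Iterating gives $\kappa_L\le(C')^{1/(1-\nu)}n^{-\nu^L/2}$.

(2) Here $C$ may depend on $d$, $\nu$ and $\beta$. The squared RKHS norm is a multiple of $\int(1+|\omega|^2)^{\nu+d/2}|\hat f(\omega)|^2\,d\omega$. So the RKHS contains $C_c^\infty$, and a change of variables gives
\begin{equation}\label{eqscale}
\|f(\cdot/\delta)\|\le\delta^{-\nu}\|f\|\qquad(0<\delta\le1).
\end{equation}
Fix a vector field $\chi\in C_c^\infty$ equal to the identity on the unit ball. Let $z$ be a configuration in that ball. The residual $(\delta'-\delta)\chi(\cdot/\delta)$ sends $\delta z$ to $\delta'z$, and by \eqref{eqscale} its norm is at most
\begin{equation}\label{eqmove}
C\,|\delta'-\delta|\,\delta^{-\nu}.
\end{equation}

Given labels $y_i$, choose $\chi_0\in C_c^\infty$ supported in the open unit ball, with $\chi_0(0)=1$. The field
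\[
v^*:=\sum_i(y_ie_1-x_i)\,\chi_0\big(n^\beta(\cdot-x_i)\big)
\]
satisfies $x_i+v^*(x_i)=y_ie_1$ and $\|v^*\|\le Cn^{1+\beta}$. We will apply it at a scale where it is cheap.

Let $p:=1/(1-\nu)$. Let $J$ be the least nonnegative integer with $p(1+\beta)\nu^J\log n\le1$, so that $J=L_n+O(1)$. Let $M:=\lfloor(L-J-1)/2\rfloor$. For large $n$ we have $M\ge c_\eta L$ with $c_\eta>0$. Define the scales
\[
\delta_j:=(j/M)^p\quad(1\le j\le M),\qquad \zeta_j:=\delta_1\,n^{-p(1+\beta)\nu^j}\quad(0\le j\le J),
\]
and note that $\delta_1^{1-\nu}=1/M$. The network has three stages.
\begin{enumerate}
\item[(a)] Shrink the data through the scales $1=\delta_M,\dots,\delta_1,\zeta_0$.
\item[(b)] Apply the residual $\zeta_0v^*(\cdot/\zeta_0)$, which moves the $i$th point to $\zeta_0y_ie_1$.
\item[(c)] Expand through the scales $\zeta_0,\dots,\zeta_J,\delta_1,\dots,\delta_M$.
\end{enumerate}
Each layer has norm at most $C/M$. This follows from \eqref{eqscale}, \eqref{eqmove} and the estimates
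\begin{gather*}
(\delta_{j+1}-\delta_j)\,\delta_j^{-\nu}\le\frac{p\,2^{p-1}}M,\qquad
(\delta_1-\zeta_0)\,\delta_1^{-\nu}\le\frac1M,\qquad
\zeta_0^{1-\nu}\|v^*\|\le\frac CM,\\
\zeta_{j+1}\,\zeta_j^{-\nu}=\frac1M,\qquad
\delta_1\,\zeta_J^{-\nu}\le\frac eM .
\end{gather*}
There are $2M+J+1\le L$ layers, and we complete them with zero residuals. The weight decay norm is at most $CL/M\le C/c_\eta=:R$. The $i$th point ends at $y_ie_1$, where the readout $(\Phi(e_1)-\Phi(-e_1))/\rho(2)$ takes the value $y_i\rho(2)/2$.
\end{proof}

\subsection{Deep kernel machines}
The chain rule also removes the hidden dimensions from the complexity of kernel networks without skip connections \cite{BRG}.

\begin{Corollary}\label{cordkm}
Assume Cond.~\ref{condker} and $\Lambda<\infty$. Let $L\ge1$, and let $\F$ consist of the maps $f\circ v_L\circ\cdots\circ v_1$ with $\|f\|\le1$, $v_s:\R^{d_{s-1}}\to\R^{d_s}$ and $\|v_s\|\le B_s$. Then, for all dimensions $d_s$ and all $x$,
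\[
\Rad_x(\F)\le\frac{CL^{3/2}}{\sqrt n}\prod_{s=1}^L\max(1,\Lambda B_s).
\]
\end{Corollary}
\begin{proof}
Let $K_s$ be the convex hull of the output vectors of the maps $f\circ v_s\circ\cdots\circ v_1$, and let $\kappa_s:=\Rad(K_s)$. Then $\kappa_0\le n^{-1/2}$. The configuration $v_s\circ\cdots\circ v_1(x)$, viewed as a displacement from the origin, has $K_{s-1}$-size at most $B_s$. Since $\tilde\rho(a)\le\Lambda a$, Lem.~\ref{lemchain} with $\eta=1/L$ gives
\[
\kappa_s\le(1+1/L)\Lambda B_s\,\kappa_{s-1}+C_1\sqrt{L/n}.
\]
Iterating this inequality proves the bound.
\end{proof}

\section{Related work}\label{secrel}

\subsection{Size-independent bounds}
Golowich, Rakhlin and Shamir \cite{GRS} bound the complexity of feedforward networks by the product of the Frobenius norms of their layers. They avoid losing a constant factor per layer by working with exponential moments; our fixed point inequality serves the same purpose. Bounds on operator norms alone do not remove the width for the ReLU \cite{VSS}. Reference matrices such as the identity are allowed in \cite{BFT}, where distance is measured in a $(2,1)$-norm that can exceed the Frobenius norm by the square root of the width.

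The closest results concern the Frobenius distance to a nonzero reference. Magen and Shamir \cite{MS} show that it does not give size-independent bounds for general Lipschitz outer functions, and that it does for one hidden layer with a smooth elementwise activation. Daniely and Granot \cite{DG} treat one hidden layer with a Lipschitz elementwise activation, up to logarithmic factors. Rmk.~\ref{rmkshallow} removes those factors for the ReLU. Thm.~\ref{thmrelu} gives a positive answer at every depth when the outer matrices start at zero, and Prop.~\ref{propcounter} gives a negative answer for general references.

\subsection{Generalization of ResNets and neural ODEs}
Marion \cite{Marion} proves a depth-independent bound for the blocks $q+W_s\sigma(q)$. It requires the weights to be Lipschitz across layers, grows polynomially with the dimension, and contains a term of order $n^{-1/4}$. Thm.~\ref{thmrelu} removes the first two restrictions and improves the rate for every activation in Cond.~\ref{condrelu}.

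Depth-independent bounds of order $n^{-1/2}$ are known under other constraints. E, Ma and Wang \cite{EMW} use weighted $\ell^1$ path norms. Hanson and Raginsky \cite{HR} use Chen--Fliess expansions of smooth vector fields. Huang, Sun and Wu \cite{HSW} treat discrete and continuous networks together, with a $C\cap H^1$ bound on the parameters in the continuous case. We know of no earlier bound that is free of depth, width and dimension under Frobenius weight decay alone for these blocks.

\subsection{Deep kernel methods}
Learning with flows of RKHS vector fields is studied in \cite{Younes,Owhadi,BPV}. The class $\F_k(R)$ and its penalty are those of \cite{Owhadi}. The complexity of compositions of vector-valued RKHS maps was bounded by Maurer \cite{Maurer}, through a chain rule for Gaussian averages, and by Hashimoto, Ikeda and Kadri \cite{HIK}, through transfer operators. For the kernel $k\,I$ used here, the first approach depends on the hidden dimension and the second on the norms of those operators. Lem.~\ref{lemchain} and Cor.~\ref{cordkm} involve neither.

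\subsection{Landmark geometry}
The integral in \eqref{eqode} is the cost of separating two points in the landmark metric of image registration \cite{JM}. The condition $\tau_\infty=\infty$ is Osgood's classical uniqueness condition for $\dot b=\rho(b)$. Habermann, Preston and Sommer \cite{HPS} use such a two-point integral to characterize the geodesic completeness of landmark spaces. Cor.~\ref{cordich} shows that it also characterizes size-independent generalization. The device in Thm.~\ref{thmdepth}.(2), which makes a deformation cheap by performing it at a small scale, was used by Bauer and Maor \cite{BM} to bound the diameter of diffeomorphism groups.

\section{Many points, two bodies}\label{secend}

At bounded cost, a ResNet can separate two arbitrary classes of $n$ well placed points by about $n^{-1/2}$. It can then spend its remaining norm pulling the classes apart. Our upper bounds show that, whatever the depth and width, no strategy does substantially better.

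Some quantitative questions remain. We have not determined the polynomial prefactors in \eqref{eqrelu} and \eqref{eqkerlip}. The factor $2$ in Thm.~\ref{thmlaw}.(1) is unresolved for kernels with $\Lambda=\infty$ and $\tau_\infty=\infty$. The rate $n^{-1/3}$ for arbitrary Lipschitz activations may not be optimal. Finally, when each of $L$ layers has its own inner initialization, \eqref{eqrelu} contains a factor $\sqrt{\log(2L)}$, which we have not shown to be necessary.

\appendix

\section{Rademacher averages}\label{appA}

Rademacher complexity is additive under Minkowski sums and is unchanged by taking closed convex hulls. We also use the following facts.

\begin{Lemma}\label{lemtools}
Let $G,G_1,\dots,G_N$ be nonempty subsets of $\{g\in\R^n:\|g\|_n\le\beta\}$.
\begin{enumerate}
\item If $\varphi_1,\dots,\varphi_n:\R\to\R$ are $1$-Lipschitz, then $\Rad(\{(\varphi_i(g_i))_i:g\in G\})\le\Rad(G)$.
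\item For $t>0$, $\mathbb P\big(\sup_{g\in G}\pair{g}>\Rad(G)+t\big)\le e^{-nt^2/(8\beta^2)}$.
\item $\Rad(\bigcup_jG_j)\le\max_j\Rad(G_j)+C\beta\sqrt{\log(2N)/n}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (1) is the contraction lemma \cite[Lem.~26.9]{SSBD}.

For (2) we use \cite[Thm.~6.7]{BLM}. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. That theorem states that $\sum_i(Z-Z_i)^2\le v$ implies $\mathbb P(Z>\E Z+t)\le e^{-t^2/(2v)}$. Take $Z=\sup_{g\in G}\pair g$, attained at a point $g^*$ of the closure of $G$. Then $0\le Z-Z_i\le2|g_i^*|/n$, so we may take $v=4\beta^2/n$.

By (2) and a union bound, the excess over $\max_j\Rad(G_j)$ in (3) is at most
\[
\int_0^\infty\min\big(1,Ne^{-nt^2/(8\beta^2)}\big)\,dt\le C\beta\sqrt{\log(2N)/n}.\qedhere
\]
\end{proof}

\section{Dilations of an activation function}

\begin{Lemma}\label{lemdil}
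Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let $\Delta_n$ be as in \eqref{eqrate}.
\begin{enumerate}
\item We have $\Delta_n\le Cn^{-1/3}+\sqrt{\log(2P)/n}$.
\item Suppose that there are positively homogeneous functions $\sigma_0,\sigma_\infty$ and a constant $c\ge1$ such that $|\sigma(u)-\sigma_0(u)|\le cu^2$ and $|\sigma(u)-\sigma_\infty(u)|\le c$ for all $u$. Then $\Delta_n\le C_c\sqrt{\log(2Pn)/n}$.
\end{enumerate}
\end{Lemma}

Part (2) covers $\tanh$ and ELU, as well as GELU and SiLU after division by their Lipschitz constants.

\begin{proof}
(1) The substitution $u=\tan s$ turns the distance defining $\cN$ into the uniform distance between the functions $s\mapsto\sigma_t(\tan s)\cos^2s$ on $(-\pi/2,\pi/2)$. These functions vanish at $0$ and are $3$-Lipschitz. Piecewise linear approximation on a grid of mesh proportional to $\delta$ gives $\log\cN(\delta)\le C/\delta$ for $\delta\le1$. Take $\delta=n^{-1/3}$.

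(2) The distance from $\sigma_t$ to $\sigma_0$ is at most $ct$, and its distance to $\sigma_\infty$ is at most $c/t$. For $t\le t'$,
\[
|\sigma_t(u)-\sigma_{t'}(u)|\le2|u|(1-t/t')\le(1+u^2)\log(t'/t).
\]
So a grid of mesh at most $\delta$ in $\log t$ over $t\in[\delta/(2c),2c/\delta]$, endpoints included, is a $\delta$-net. Hence $\log\cN(\delta)\le C_c\log(2/\delta)$ for $\delta\le1$. Take $\delta=n^{-1/2}$.
\end{proof}

\end{document}
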